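# Limits of Tucker-Core Acceleration for T-SVD Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract—** Regularized tensor recovery in the T-SVD framework computes one matrix SVD per transform-domain slice. A recent acceleration compresses the tensor to a Tucker core and regularizes the core instead. This article asks how many slices such a method needs when the transform mode has length $n$ and rank $r$. We allow any weighted linear transform of the core, chosen from the Tucker factor and the penalty, and require it to approximate the penalty on all cores. Our lower bounds concern worst-case factors under the Fourier transform or a real orthogonal transform. When the slice size is unrestricted, no number of slices polynomial in $r$ approximates the $\ell_q$ ($0<q<1$), MCP, SCAD or Log penalty within any constant factor. For the tensor nuclear norm, a factor $1+\varepsilon$ with small $\varepsilon\ge1/r$ needs $(2+\varepsilon r)^{\Omega(1/\varepsilon)}$ slices. This exponent is sharp on tensors whose singular values have Gaussian tails and do not accumulate at zero. For $D\times D$ slices, $D^{0.99}$ of them can be necessary even when $r$ and $1/\varepsilon$ are polylogarithmic in $D$. In contrast, $O(r\varepsilon^{-2}\log n)$ randomly sampled slices suffice, with constant probability, for any one core fixed in advance.

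## I. Introduction

Hyperspectral images, videos and light fields are naturally stored as tensors, and they are often observed with gaps or noise. Many recovery methods rest on the *tensor singular value decomposition* (T-SVD) [2]. They transform the tensor along its non-spatial modes and penalize the singular values of the resulting slices. The penalty may be the *tensor nuclear norm* (TNN) [3], its gradient-domain version [4], or a nonconvex function [1]. In each case an iteration needs one SVD per slice.

To reduce this cost, Qin *et al.* [1, Algorithm 4] compute a randomized Tucker decomposition along all modes, threshold the small core, and map the result back. Orthonormal spatial factors preserve the singular values of the slices. A factor along a transform mode does not, because it mixes the slices, and most parameter settings in the main text of [1] leave those modes uncompressed. This raises a question. *If the transform mode has exact rank $r$, can a better chosen transform of the core reproduce the regularizer with about $r$ slices, or at least polynomially many?*

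Earlier work falls into two branches. The first treats scalar slices. For real vectors $a_j\in\mathbb R^r$ and $0<q\le1$, the sum $\sum_j|\langle a_j,x\rangle|^q$ can be approximated for all $x$ by a weighted subsum of length nearly linear in $r$ [5]–[7]. Linear length is now known for $q=1$ [8], and many non-homogeneous losses are covered in [9]. These results apply to diagonal slices and suggest a positive answer. The second branch treats general norms. For the TNN with $D\times D$ slices, [10, Theorem 1.1] gives $rD^2\varepsilon^{-2}$ terms up to logarithmic factors, and leaves open whether the dependence on $D$ is needed here. The known obstructions to dimension reduction in the nuclear norm [11], [12] bound the size of the matrices. We leave that size free and bound their number.

We show that the answer is negative. Our contributions are as follows.

1) For the nonconvex penalties listed in [1], every constant approximation factor requires a number of slices superpolynomial in $r$. This holds for worst-case factors and slices of unrestricted size (Theorem III.1).

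2) In the same setting, the TNN requires $(2+\varepsilon r)^{\Omega(1/\varepsilon)}$ slices for small $\varepsilon\ge1/r$. We prove a matching upper bound on a class of regular spectra (Theorem III.2). We also show that a polynomial dependence on $D$ cannot be removed from the bound obtained from [10] (Theorem III.3).

3) If the guarantee is needed only for one core at a time, random sampling needs only $O(r\varepsilon^{-2}\log n)$ of the $n$ slices, for every concave penalty (Theorem IV.1).

Our construction uses two ideas from complexity theory. Potechin [13] showed that very wide reversible programs compute any Boolean function in four passes over the input. Alman and Williams [14] used the fact that a sum of $k$ random bits rarely leaves a window of width $O(\sqrt k)$. The main new step is to turn these into a matrix, affine in the input, whose Schatten-$q$ penalty records an arbitrary function of $k$ letters with relative gap $k^{-(1+q)/2}$. For $q<1$, tensor powers of order $o(k)$ then amplify the gap without bound. **All proofs are given in the Appendix.**

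## II. Notations and Preliminaries

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. The letters $c,C$ denote positive constants that may depend on $q$. We work with third-order tensors. The lower bounds extend to higher orders by adding modes of length one, and the upper bounds extend by merging the transform modes.

**Assumption II.1.** The penalty $\Phi:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and not identically zero, with $\Phi(0)=0$.

For a matrix $Y$, put $\|Y\|_\Phi=\sum_i\Phi(\sigma_i(Y))$. When $\Phi(t)=t^q$ we write $\|Y\|_q^q$.

**Proposition II.1** (Rotfel'd's inequality, see [15]). *Under Assumption II.1, $\|Y+Y'\|_\Phi\le\|Y\|_\Phi+\|Y'\|_\Phi$.*

For each length $n$, the transform $\mathfrak L$ is given by an $n\times n$ matrix $U$ with $U^HU=\rho I$. We assume that $U$ is real or is the discrete Fourier matrix. A *factor* is a matrix $F\in\mathbb R^{n\times r}$ with orthonormal columns. A *core* is a tensor $\mathcal G\in\mathbb R^{n_1\times n_2\times r}$ with slices $G_1,\dots,G_r$. For $b\in\mathbb C^r$, put $\mathcal G[b]=\sum_ib_iG_i$.

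**Definition II.1** (T-SVD penalty [1]). Let $a_1,\dots,a_n$ be the rows of $UF$. The transformed slices of $\mathcal A=\mathcal G\times_3F$ are the matrices $\mathcal G[a_j]$, and
$$\|\mathcal A\|_{\Phi,\mathfrak L}=\frac1\rho\sum_{j=1}^n\|\mathcal G[a_j]\|_\Phi. \tag{1}$$
The choice $\Phi(t)=t$ gives the TNN.

**Definition II.2** (Core transform). A *core transform* of length $N$ consists of vectors $b_1,\dots,b_N\in\mathbb C^r$ and weights $w_1,\dots,w_N\ge0$. It has *distortion* $\kappa$ for $F$ if
$$\|\mathcal G\times_3F\|_{\Phi,\mathfrak L}\le\sum_{l=1}^Nw_l\|\mathcal G[b_l]\|_\Phi\le\kappa\,\|\mathcal G\times_3F\|_{\Phi,\mathfrak L} \tag{2}$$
for all cores of all spatial sizes. Let $N_\Phi(r,\kappa)$ be the least length, possibly infinite, that suffices for every factor with at most $r$ columns.

**Remark II.1.** Algorithm 4 of [1] uses $N=r$ and takes the $b_l$ to be the rows of the transform of length $r$. That choice can fail already for $r=1$. Take $\rho=1$ and a $1\times1\times n$ tensor $\mathcal A$ whose transformed entries all equal $1$. Soft thresholding at level $1$ returns $0$, whereas thresholding the core returns $(1-n^{-1/2})\mathcal A$. A weight repairs this example. Definition II.2 allows weights, extra slices, and arbitrary dependence on $F$ and $\Phi$.

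**Remark II.2.** Nothing changes if (2) is required only when $F$ is the higher-order SVD factor of the tensor. Given $\mathcal G$, form the direct sum of $t$ copies of it. Add one more block, a single row with entries of size $O(\sqrt t)$, that makes the $r$ slices orthogonal with strictly decreasing norms. Then $F$ is the higher-order SVD factor of the padded tensor. The extra block contributes $O(\sqrt t)$ to each side of (2), which is negligible as $t\to\infty$.

## III. The Length of a Core Transform

### A. Nonconvex Penalties

**Theorem III.1.** *Let $0<q<1$. Suppose that $\Phi(t)=t^q$, or that $\Phi$ satisfies Assumption II.1 and*
$$\int_0^\infty\Phi(t)\,t^{-q-1}\,dt<\infty. \tag{3}$$

*(a) For every $\kappa\ge1$ there is $c=c(q,\kappa)>0$ such that, for all large $r$,*
$$N_\Phi(r,\kappa)\ge\exp\Big(c\Big(\frac{\log r}{\log\log r}\Big)^{2/(1+q)}\Big).$$

*(b) For every $A\ge1$ there is $c=c(q,A)>0$ such that, for all large $r$,*
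$$N_\Phi\Big(r,\exp\big(c(\log r)^{(1-q)/2}\big)\Big)>r^A.$$

**Remark III.1.** Since $2/(1+q)>1$, the bound in (a) is superpolynomial. The MCP, SCAD, firm and Log penalties satisfy (3) for every $q\in(0,1)$. The capped-$\ell_{q_0}$ penalty satisfies it for $q<q_0$. Thus every nonconvex penalty listed in [1, Section IV-A] is covered.

### B. The Tensor Nuclear Norm

**Definition III.1** (Regular spectrum). Let $\nu$ be the empirical distribution of the singular values of all transformed slices of a nonzero tensor, rescaled to have mean one. The tensor is *$(K,\varepsilon)$-regular* if
$$\int e^{x^2/K^2}d\nu\le2\qquad\text{and}\qquad\nu([0,t])\le K(t+\sqrt\varepsilon)\quad\text{for all }t\ge0.$$

**Theorem III.2.** *Let $\Phi(t)=t$. There are absolute constants $c,\varepsilon_0,K_0>0$ such that the following hold for $1/r\le\varepsilon\le\varepsilon_0$.*

*(a) $N_\Phi(r,1+\varepsilon)\ge(2+\varepsilon r)^{c/\varepsilon}$. This remains true if (2) is required only for $(K_0,\varepsilon)$-regular tensors.*

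*(b) For every $K\ge1$, every factor with $r$ columns has a core transform of length at most $(2+\varepsilon r)^{C_K/\varepsilon}$ that satisfies (2), with $\kappa=1+\varepsilon$, for all $(K,\varepsilon)$-regular tensors. Here $C_K$ depends only on $K$.*

**Remark III.2.** At $\varepsilon=1/r$ the required length is exponential in $r$. For diagonal slices and real $U$ it is polynomial [5].

### C. Tensors of Moderate Size

The cores used for the preceding lower bounds have enormous spatial size. At higher accuracy the obstruction appears in tensors whose spatial size is close to the number of slices needed.

**Theorem III.3.** *Let $\Phi(t)=t^q$ with $0<q\le1$, and let $0<\xi<1$. There is $C=C(q,\xi)$ such that, for infinitely many $D$, some factor with $n\le D$ rows and $r\le(\log D)^C$ columns has the following property. Every core transform satisfying (2) with $\kappa=1+(\log D)^{-C}$ on all $D\times D\times r$ cores has length at least $D^{1-\xi}$.*

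### D. Key Lemmas

Let $W$ be a finite set, and let $E$ be a linear space of real functions on $W$ that contains the constants. An *$E$-pencil* is a matrix-valued function on $W$ whose entries lie in $E$.

**Definition III.2** (Flexibility). Fix $q\in(0,1]$ and $R>1$. The pair $(W,E)$ is *$(\Lambda,R)$-flexible* if, for every $f:W\to\{0,1\}$, there are $E$-pencils $X_0,X_1$ such that for all $u\in W$ and $\theta\in\{0,1\}$,
$$1\le\|X_\theta(u)\|_q^q\le\Lambda,\qquad R\,\|X_{f(u)}(u)\|_q^q\le\|X_{1-f(u)}(u)\|_q^q.$$
We call these pencils the *witnesses*.

**Lemma III.1.** *Let $(W,E)$ be $(\Lambda,R)$-flexible with $\dim E\le r$, and put $\delta=(1-1/R)/\Lambda$. There is a factor with at most $|W|$ rows and at most $r$ columns for which every core transform of distortion $R^{1/4}$, for $\Phi(t)=t^q$, has length*
$$N\ge\frac{c\,\delta^2|W|}{r\log(2|W|/\delta)}. \tag{4}$$
*It is enough to assume (2) for tensors whose transformed slices are values of one witness, or are scalars in $[1,3]$.*

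For $W=[m]^k$, let $E_{k,m}$ be the span of the indicators $\mathbb 1[u_i=v]$ with $i\in[k]$ and $v\in[m]$. Its dimension is at most $km$.

**Lemma III.2.** *For each $q\in(0,1]$ there is $c_1>0$ such that, for all even $k\ge2$ and all $m\ge2$, the pair $([m]^k,E_{k,m})$ is $\big(32,\exp(c_1k^{-(1+q)/2})\big)$-flexible.*

## IV. Randomized Core Transforms

The lower bounds apply when one transform must serve all cores. They disappear when the transform is drawn after the core is fixed.

Let $\mathcal D_{\Phi,\tau}$ be the thresholding operator of [1]. On a matrix, it applies a fixed selection of the proximal map of $\tau\Phi$ to the singular values. On a tensor, it does so to every transformed slice. The next result is a direct adaptation of sensitivity sampling by peeling [16] and of sampled matrix multiplication [17].

**Theorem IV.1.** *For every factor $F\in\mathbb R^{n\times r}$ there is a distribution $\pi$ on $[n]$ with the following property. Draw $j_1,\dots,j_N$ independently from $\pi$, and put $b_l=a_{j_l}$ and $w_l=(\rho N\pi_{j_l})^{-1}$. For every $\Phi$ satisfying Assumption II.1 and every fixed $\mathcal A=\mathcal G\times_3F$,*
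$$\mathbb E\Big(\sum_lw_l\|\mathcal G[b_l]\|_\Phi-\|\mathcal A\|_{\Phi,\mathfrak L}\Big)^2\le\frac{2r(1+\log n)}N\,\|\mathcal A\|_{\Phi,\mathfrak L}^2. \tag{5}$$
*Moreover, the core $\widehat{\mathcal G}$ with slices $\widehat G_i=\operatorname{Re}\sum_lw_l\,\overline{b_{li}}\,\mathcal D_{\Phi,\tau}(\mathcal G[b_l])$ satisfies*
$$\mathbb E\big\|\widehat{\mathcal G}-\mathcal D_{\Phi,\tau}(\mathcal A)\times_3F^T\big\|_F^2\le\frac{2r}N\,\|\mathcal D_{\Phi,\tau}(\mathcal A)\|_F^2. \tag{6}$$

**Remark IV.1.** The target in (6) is the core of the orthogonal projection of the exact output onto the Tucker subspace. No method that keeps the factor $F$ can do better than this projection. In an iterative solver the core depends on earlier samples, so the guarantee calls for fresh samples at each iteration.

## V. Conclusions and Future Work

Low rank along a transform mode does not let a short fixed transform of the Tucker core reproduce a T-SVD penalty on all cores. For the standard nonconvex penalties, polynomial length fails to give even a constant factor in the worst case. For the TNN, the degree of the polynomial must grow like $1/\varepsilon$. Random sampling avoids both obstructions.

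The lower bounds concern the value of the penalty on worst-case inputs. They do not bound the reconstruction error on natural data. Two questions remain open. One is whether Theorem III.2(b) holds without regularity, which would separate convex from nonconvex penalties. The other is the true growth of $N_\Phi(r,\kappa)$ in Theorem III.1.

## Appendix

### A. Proof of Lemma III.1

We use a packing argument, as is common for subspace sketches [18]. Put $\kappa=R^{1/4}$ and note that $\kappa\le R\le\Lambda\le1/\delta$. We may assume $r=\dim E\le|W|$.

Choose points $u_1,\dots,u_r$ that maximize the absolute determinant of evaluations of a basis of $E$. By Cramer's rule, $E$ has a basis with $\varphi_i(u_j)=\mathbb 1[i=j]$ and $|\varphi_i|\le1$. Every pencil satisfies $X=\sum_i\varphi_iX(u_i)$. Write $X[b]=\sum_ib_iX(u_i)$.

*Step 1: Many subsets.* Let $Q=\lceil e^2/\delta\rceil$ and $M=\lfloor|W|/Q\rfloor$. If $M=0$, then (4) is trivial for small $c$. Otherwise fix $M$ disjoint blocks of $Q$ points in $W$, and consider the $Q^M$ sets that contain one point from each block. Put $d=\lceil\delta M\rceil$. A given set shares at least $d$ points with at most
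$$\binom Md Q^{M-d}\le Q^M\Big(\frac{eM}{dQ}\Big)^d\le Q^Me^{-d}$$
of them. Greedy selection gives a family $\mathcal T$ of at least $e^{\delta M}$ sets whose pairwise intersections have fewer than $\delta M$ points.

*Step 2: A factor for each subset.* For $T\in\mathcal T$, let $A_T$ be the $2M\times r$ matrix that lists each row $(\varphi_i(u))_i$, $u\in T$, twice. Number the rows from $0$. Place the pairs of equal rows at positions $\{0,M\}$ and $\{j,2M-j\}$ for $0<j<M$. Then $U^{-1}A_T$ is real, also in the Fourier case.

Write $U^{-1}A_T=F_TC_T$, where $F_T$ has orthonormal columns. Multiplication by $C_T$ turns $(X(u_i))_i$ into a core for $F_T$ whose transformed slices are the $X(u)$, $u\in T$, each taken twice.

Suppose that every $F_T$ has a core transform of distortion $\kappa$ and length $N\le|W|$. Absorb $C_T$, the weights and the normalization into its vectors. This gives $b_1,\dots,b_N\in\mathbb C^r$, depending on $T$, with
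$$\Psi_T(X)\le\sum_l\|X[b_l]\|_q^q\le\kappa\Psi_T(X),\qquad\Psi_T(X):=\frac1M\sum_{u\in T}\|X(u)\|_q^q. \tag{7}$$

*Step 3: Rounding.* Apply (7) to the scalar pencils $1$ and $2+\varphi_i$. Since $\varphi_i[b]=b_i$, we get $\sum_l|b_{li}|^q\le5\kappa\le5/\delta$.

Round all real and imaginary parts to the nearest multiples of $\zeta$, where $\zeta^q=\delta^2/(20Nr)$. By Proposition II.1, the middle term of (7) changes by at most $Nr\zeta^q\Lambda\le\delta/20$ for every witness. The number of possible rounded systems is at most $\exp(CNr\log(2|W|/\delta))$.

*Step 4: The rounded systems are distinct.* Suppose that $T\ne T'$ give the same system. Witnesses have $\Psi_T,\Psi_{T'}\ge1$. Hence $\Psi_T(X)$ and $\Psi_{T'}(X)$ agree within the factor $\kappa'=\kappa e^{\delta/10}$ for every witness $X$. Since $\delta\le\log R$, we have $\kappa'^2<R$.

Take $f=0$ on $T$ and $f=1$ elsewhere. Then $R\Psi_T(X_0)\le\Psi_T(X_1)$, while
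$$\Psi_{T'}(X_1)\le\Psi_{T'}(X_0)/R+\delta\Lambda\le\Psi_{T'}(X_0).$$
It follows that
$$R\Psi_T(X_0)\le\kappa'\Psi_{T'}(X_1)\le\kappa'\Psi_{T'}(X_0)\le\kappa'^2\Psi_T(X_0),$$
a contradiction. Therefore $CNr\log(2|W|/\delta)\ge\delta M\ge\delta^2|W|/18$, which is (4). ∎

### B. Proof of Lemma III.2

*Step 1: Writing $f$ as a commutator.* This step is a matrix form of the idea in [13]. Let $\Gamma=\mathbb F_2^{[k]\times[m]}$, with standard basis $e_{i,v}$. Identify $u\in[m]^k$ with $\sum_ie_{i,u_i}$, and extend $f$ by zero to $\Gamma$.

Let $\mathcal H$ be the real space with an orthonormal basis indexed by the pairs $(x,\phi)$, where $x\in\Gamma$ and $\phi:\Gamma\to\mathbb F_2$ is any function. Put $D_0=\dim\mathcal H$. Define symmetric involutions by their action on this basis:
$$T_\gamma(x,\phi)=(x+\gamma,\phi(\cdot+\gamma)),\quad Y(x,\phi)=(x,\phi+f),\quad Z(x,\phi)=(-1)^{\phi(0)}(x,\phi).$$
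The matrix $T_\gamma ZT_\gamma$ multiplies $(x,\phi)$ by $(-1)^{\phi(\gamma)}$. Hence $(YT_\gamma ZT_\gamma)^2=(-1)^{f(\gamma)}I$.

Consider the $E_{k,m}$-pencil
$$S=S(u)=\tfrac12\sum_{i=1}^kT_{e_{i,u_i}}.$$
The $k$ involutions in this sum commute, and every nonempty product of distinct ones has trace zero. So the eigenvalues of $S$ are distributed as half a sum of $k$ independent signs. They are integers with mean square $k/4$. Moreover $P:=(-1)^S$ equals $(-1)^{k/2}T_u$. With $O_1=O_3=Y$ and $O_2=O_4=Z$, we obtain
$$O_1PO_2PO_3PO_4P=(-1)^{f(u)}I. \tag{8}$$

*Step 2: The pencils.* We extract the parity $P$ from the resolvent of a ladder with $O(\sqrt k)$ equally spaced levels. It is a tapered version of the Bixon–Jortner ladder [19].

Let $p=\lceil K_1\sqrt k\rceil$. The constants $K_1\ge8$ and $\eta\in(0,1)$ will be fixed in Step 4. Put $\omega_j=(1-|j|/p)_+$ for $j\in\mathbb Z$. On the index set $|j|<p$, define
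$$\Delta=\operatorname{diag}(j+\tfrac12),\qquad\alpha_j=\sqrt{\omega_j},\qquad\beta_j=(-1)^j\sqrt{\omega_j},$$
and let
$$H=I_4\otimes(\Delta\otimes I+I\otimes S),\qquad B=I_4\otimes[\alpha\ \ \beta]\otimes I_{\mathcal H}.$$

The eight block columns of $B$ are indexed by *ports* $(t,\alpha)$ and $(t,\beta)$, with $t$ taken modulo $4$. Let $J_\theta$ be the symmetric $8\times8$ block matrix whose only nonzero blocks join $(t-1,\beta)$ and $(t,\alpha)$. These blocks equal $O_t$ for $t=2,3,4$, and $(-1)^\theta O_1$ for $t=1$. The matrix $J_\theta$ is orthogonal. Define the symmetric pencils
$$X_\theta=H+\eta BJ_\theta B^T,$$
which have size $(8p-4)D_0$.

Since $\|\alpha\|^2=\|\beta\|^2=p$, the second term has norm at most $2p$. Its rank is at most $8D_0$. The matrix $H$ has at most $4(2t+1)D_0$ eigenvalues in $[-t,t]$. Consequently, for every $t\ge0$,
$$\|X_\theta-I\otimes I\otimes S\|\le3p,\qquad\#\{i:\sigma_i(X_\theta)\le t\}\le(8t+12)D_0. \tag{9}$$
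By the first bound, the singular values have root mean square at most $4p$. By the second, at least $2pD_0$ of them exceed $p/2$. Thus
$$p^{1+q}D_0\le\|X_\theta\|_q^q\le32\,p^{1+q}D_0. \tag{10}$$

*Step 3: The resolvent at the ports.* For $y>0$, put $z_j=j+\frac12-\mathrm iy$. Then
$$\Theta:=B^T(H-\mathrm iy)^{-1}B=I_4\otimes\begin{pmatrix}g(S)&h(S)\\h(S)&g(S)\end{pmatrix},$$
where
$$g(s)=\sum_j\frac{\omega_{j-s}}{z_j},\qquad h(s)=(-1)^s\sum_j\frac{(-1)^j\omega_{j-s}}{z_j}.$$
We claim that, for all integers $s$ and with an absolute constant $C$,
$$|g(s)|\le C,\qquad|h(s)|\le\frac C{1+y},\qquad\Big|h(s)-\frac{(-1)^s\pi}{\cosh\pi y}\Big|\le C\,\frac{|s|+\log p}p. \tag{11}$$
We use the classical sums $\sum_j|z_j|^{-2}=\pi\tanh(\pi y)/y$ and $\sum_j(-1)^j/z_j=\pi/\cosh\pi y$.

The first sum gives $|\operatorname{Im}g|\le\pi$. For the real part, pair each $j\ge0$ with $-1-j$. We have $|\omega_{j-s}-\omega_{-1-j-s}|\le(2j+1)/p$, so each pair contributes at most $2/p$. Fewer than $2p$ pairs are nonzero, so $|\operatorname{Re}g|\le4$.

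For $h$, use the inequality $|\sum_j(-1)^jx_j|\le\sum_j|x_{j+1}-x_j|$, valid when $x_j\to0$ as $j\to\pm\infty$. With $x_j=\omega_{j-s}/z_j$, the right side is at most
$$2\max_j|z_j|^{-1}+\sum_j|z_jz_{j+1}|^{-1}\le\frac C{1+y}.$$
With $x_j=(\omega_{j-s}-\omega_{-s})/z_j$, it is at most
$$\sum_j\frac{|\omega_{j+1-s}-\omega_{j-s}|}{|z_{j+1}|}+\sum_j\frac{\min(1,|j|/p)}{|z_jz_{j+1}|}\le\frac{C\log p}p.$$
Here the first sum has $2p$ nonzero terms, each with numerator $1/p$. Together with $|\omega_{-s}-1|\le|s|/p$, this proves (11).

*Step 4: The gap.* For real $\lambda$, we have $|\lambda|^q=c_q\int_0^\infty\log(1+\lambda^2/y^2)\,y^{q-1}dy$ with a constant $c_q>0$. Also,
$$\det(X_\theta-\mathrm iy)=\det(H-\mathrm iy)\det(I+\eta J_\theta\Theta).$$
By (11), $\|\Theta\|\le C$. For small $\eta$ we may therefore expand the logarithm and obtain
$$\|X_1\|_q^q-\|X_0\|_q^q=2c_q\int_0^\infty y^{q-1}\operatorname{Re}\sum_{d\ge1}\frac{(-\eta)^d}d\Big[\operatorname{tr}(J_0\Theta)^d-\operatorname{tr}(J_1\Theta)^d\Big]dy. \tag{12}$$

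The eight ports form a cycle whose edges are alternately blocks of $J_\theta$ and blocks $h(S)$. Expand $\operatorname{tr}(J_\theta\Theta)^d$ over closed walks of $d$ steps. A step crosses the $J_\theta$-edge at the current port. It then either stays, with factor $g(S)$, or crosses the other edge, with factor $h(S)$. There are at most $8\cdot2^d$ walks.

A walk contributes to (12) only if it crosses the edge carrying $(-1)^\theta$ an odd number of times. A closed walk on a cycle crosses all edges with the same parity. So every contributing walk contains at least four factors $h(S)$.

The terms with $d<4$ therefore vanish. By (11), for small $\eta$ the terms with $d\ge5$ sum in absolute value to at most $C\eta^5D_0(1+y)^{-4}$. For $d=4$ exactly eight walks contribute, and each goes once around the cycle. By cyclicity of the trace, this term equals
$$4\eta^4\operatorname{tr}\big(O_1h(S)\,O_2h(S)\,O_3h(S)\,O_4h(S)\big).$$

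By (11), the matrix $h(S)-\pi P/\cosh\pi y$ has nuclear norm at most $CD_0(\sqrt k+\log p)/p$. Replace the four factors $h(S)$ one at a time, bound the other three in operator norm, and apply (8). This yields
$$(-1)^{f(u)}\big(\|X_1\|_q^q-\|X_0\|_q^q\big)\ge2c_q\eta^4D_0\int_0^\infty y^{q-1}\Big[\frac{4\pi^4}{\cosh^4\pi y}-\frac C{(1+y)^3}\Big(\eta+\frac{\sqrt k+\log p}p\Big)\Big]dy.$$

We have $(\sqrt k+\log p)/p\le(1+\log K_1)/K_1$. Choose $\eta$ small and $K_1$ large, depending only on $q$, so that the right side is at least $cD_0$. By (10),
$$\frac{\|X_{1-f(u)}(u)\|_q^q}{\|X_{f(u)}(u)\|_q^q}\ge1+\frac c{32\,p^{1+q}}\ge\exp\big(c_1k^{-(1+q)/2}\big).$$
Dividing both pencils by $(p^{1+q}D_0)^{1/q}$ gives the witnesses. ∎

### C. Proof of Theorem III.1

Suppose that (3) holds. Apply (2) to $t\mathcal G$ and integrate against $t^{-q-1}dt$. The integral $\int_0^\infty\Phi(t\sigma)t^{-q-1}dt$ is a fixed positive multiple of $\sigma^q$. So a core transform for $\Phi$ is also one for $t^q$, with the same distortion. It remains to treat $\Phi(t)=t^q$.

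Put $\gamma=(1+q)/2\in(\frac12,1)$ and $\ell=\log r$. Apply Lemma III.2 with $m=2$, and replace each witness by its $L$-th Kronecker power, where $1\le L\le k$. The entries become polynomials of degree at most $L$ on the Boolean cube. These form a space of dimension at most $(ek/L)^L$.

The quantity $\|\cdot\|_q^q$ is multiplicative under Kronecker products. So this space is $(32^L,R)$-flexible with $R=\exp(c_1Lk^{-\gamma})$. If $R\ge2$ and $(ek/L)^L\le r$, then Lemma III.1 gives
$$N_\Phi(r,R^{1/4})\ge\frac{c\,2^k}{32^{2L}\,rk}. \tag{13}$$

(a) Let $L=\lfloor\ell/(3\log\ell)\rfloor$, and let $k$ be the largest even integer for which $R\ge(2\kappa)^4$. Then $k\asymp(\ell/\log\ell)^{1/\gamma}$. For large $r$ we have $L\le k\le\ell^2$, so $(ek/L)^L\le\ell^{3L}\le r$. Since $\ell=o(k)$, the logarithm of the right side of (13) is $(\log2-o(1))k$.

(b) Choose an even $k$ with $r^{A+2}\le2^k\le4r^{A+2}$. Let $L=\lfloor\xi k\rfloor$, where $\xi=\xi(A)>0$ is so small that $(ek/L)^L\le r$ and $32^{2L}\le\sqrt r$. For large $r$, the right side of (13) exceeds $r^A$, and $\log R\ge c\,\ell^{1-\gamma}$. ∎

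### D. Proof of Theorem III.2

(a) Use Lemma III.2 with $q=1$. Let $k$ be the largest even integer not exceeding $\min(c_1,1)/(4\varepsilon)$, and let $m=\lfloor r/k\rfloor$. Then $m\ge\lfloor4\varepsilon r\rfloor\ge2+\varepsilon r$. Also $R^{1/4}\ge1+\varepsilon$ and $\delta\ge c/k$. Lemma III.1, applied with dimension $km\le r$, gives
$$N\ge\frac{c\,m^k}{k^4m\log m}\ge m^{k/2}$$
once $\varepsilon_0$ is small enough.

It remains to check that the test tensors are regular. By (10), each slice $X_\theta(u)$ has mean singular value of order $p$ before rescaling. The eigenvalues of $S$ are sub-Gaussian at scale $\sqrt k\le p$, so the first bound in (9) gives the tail condition. The second gives $\nu([0,t])\le C(t+1/p)$, and $1/p\le C\sqrt\varepsilon$. Tensors with scalar slices in $[1,3]$ are also regular with an absolute constant.

(b) We match moments. Put $\Omega=K_2/\sqrt\varepsilon$ and $J=\lceil4K^2\Omega^2\rceil$, where $K_2\ge1$ will depend on $K$. Consider the real polynomials of degree at most $2J$ in the real and imaginary parts of $a\in\mathbb C^r$. By Carathéodory's theorem, their averages over $a_1,\dots,a_n$ are reproduced by nonnegative weights on at most
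$$\binom{2r+2J}{2J}\le(2+\varepsilon r)^{C_K/\varepsilon}$$
of the rows. This choice does not depend on the core.

Fix a regular tensor. Let $\nu'$ be the weighted singular value distribution on the chosen rows, with the same rescaling as $\nu$. For $i\le J$, the function $\operatorname{tr}(\mathcal G[a]^H\mathcal G[a])^i$ is one of the polynomials above. So $\nu$ and $\nu'$ are probability measures with equal even moments up to order $2J$. Regularity gives $\int x^{2J}d\nu\le2\,J!\,K^{2J}$.

Put $\Xi(t)=\int\cos(tx)\,d(\nu-\nu')$. Taylor's theorem gives
$$|\Xi(t)|\le4(K^2t^2/J)^J\le t^2/\Omega^4\qquad(0\le t\le\Omega). \tag{14}$$
From $x=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$, we get
$$\int x\,d(\nu'-\nu)=\frac2\pi\int_0^\infty\Xi(t)\,t^{-2}dt.$$

Split the last integral with $\chi(t/\Omega)$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. By (14), the low-frequency part is at most $\Omega^{-3}$ in absolute value. The other part equals $\Omega^{-1}\int\psi(\Omega x)\,d(\nu-\nu')$, where
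$$\psi(y)=\int_0^\infty(1-\chi(t))\,t^{-2}\cos(ty)\,dt.$$
Two integrations by parts give $|\psi(y)|\le C/(1+y^2)$.

The function
$$\mu(y)=\int_0^1(1-t)^2\cos(ty)\,dt=\frac{2(y-\sin y)}{y^3}$$
is bounded above and below by positive multiples of $1/(1+y^2)$. Regularity gives $\int\mu(\Omega x)\,d\nu\le CK(\Omega^{-1}+\sqrt\varepsilon)$. By (14), the integral of $\mu(\Omega x)$ against $\nu'$ differs from that against $\nu$ by at most $\Omega^{-2}$.

Altogether, $|\int x\,d\nu'-1|\le CK\varepsilon/K_2$. This is at most $\varepsilon/3$ for a suitable $K_2$. Rescaling the weights gives (2) with $\kappa=1+\varepsilon$. ∎

### E. Proof of Theorem III.3

We use the interpolation identity of Cook and Mertz [20] to obtain a narrower program, and read its output from the spectrum of a cycle. Cycles play a similar role in [21].

Fix an integer $s$ with $1/(s+1)<\xi$. Let $k$ be large and put $m=k^s$. Let $\mathbb F$ be a field of characteristic two with $km<|\mathbb F|\le2km$, and identify $[m]$ with a subset of $\mathbb F$.

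Given $f:[m]^k\to\{0,1\}$, interpolate it by a polynomial $\tilde f$ over $\mathbb F$ of degree at most $k(m-1)<|\mathbb F|-1$. The power sums $\sum_{\lambda\ne0}\lambda^j$ vanish for $0<j<|\mathbb F|-1$, and $|\mathbb F|-1$ is odd. Hence
$$\sum_{\lambda\ne0}\tilde f(u+\lambda x)=f(u)\qquad\text{for all }u\in[m]^k,\ x\in\mathbb F^k.$$

Let $\chi$ be an additive character of $\mathbb F$ with $\chi(1)=-1$, and let $\lambda_0$ generate $\mathbb F^\times$. On the real space with basis $\mathbb F^k$, let $T_u$ send $x$ to $x+u$, let $\Pi$ send $x$ to $\lambda_0x$, and let $Z$ be diagonal with entries $\chi(\tilde f(x))$. The identity above gives
$$(\Pi T_uZT_u)^{|\mathbb F|-1}=(-1)^{f(u)}I.$$
Each $T_u$ is a product of $k$ translations, one for each letter. So the left side is a product $O_1\cdots O_p$ of $p=2k(|\mathbb F|-1)$ orthogonal matrices, each depending on one letter of $u$.

Let $V_\theta$ be the block-cyclic matrix with block $O_t$ in position $(t,t+1)$, with the first block multiplied by $(-1)^\theta$. Then $X_\theta=I-V_\theta$ is an $E_{k,m}$-pencil of size $D=p|\mathbb F|^k$. The matrix $V_\theta$ is orthogonal, satisfies $V_\theta^p=(-1)^{\theta+f(u)}I$, and is similar to $e^{2\pi\mathrm i/p}V_\theta$.

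So the singular values of $X_\theta(u)$ are $2\sin(\pi j/p)$ if $\theta=f(u)$, and $2\sin(\pi(j+\frac12)/p)$ otherwise. Here $0\le j<p$, and each $j$ occurs $|\mathbb F|^k$ times. Concavity of $t^q$ gives
$$\tfrac12\Big[\sin^q\frac{\pi j}p+\sin^q\frac{\pi(j+1)}p\Big]\le\cos^q\frac\pi{2p}\;\sin^q\frac{\pi(j+1/2)}p.$$
Summing over $j$ shows that the two penalty values have ratio at least $e^{q/p^2}$. Both lie in $[D/2,2D]$. After rescaling, the pair is $(4,e^{q/p^2})$-flexible.

Apply Lemma III.1, padding the scalar tests with zeros to size $D\times D$. It gives $N\ge k^{sk-O(1)}$ at distortion $1+q/(4p^2)$. We have $\log D=(s+1+o(1))k\log k$, so $N\ge D^{1-\xi}$ for large $k$. Finally, $n\le m^k\le D$, and both $r\le km$ and $p$ are polylogarithmic in $D$. ∎

### F. Proof of Theorem IV.1

Discard the zero rows of $UF$. Partition the others into layers by repeatedly removing a maximum-volume basis of the span of the remaining rows. Let $t(j)$ be the layer of row $j$. Each layer has at most $r$ rows, so $\Sigma:=\sum_j1/t(j)\le r(1+\log n)$. Since $\sum_j\|a_j\|^2=\rho r$, we can define
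$$\pi_j=\frac1{2\Sigma\,t(j)}+\frac{\|a_j\|^2}{2\rho r}.$$

Put $v_j=\|\mathcal G[a_j]\|_\Phi$. For each $t\le t(j)$, Cramer's rule expresses $a_j$ through the rows of layer $t$ with coefficients of modulus at most one. By Proposition II.1 and monotonicity of $\Phi$, $v_j$ is at most the sum of the $v_i$ over that layer. Hence $t(j)v_j\le\sum_iv_i$. The estimator in (5) is unbiased, and its variance is at most
$$\frac1{N\rho^2}\sum_j\frac{v_j^2}{\pi_j}\le\frac{2\Sigma}N\Big(\frac1\rho\sum_jv_j\Big)^2.$$
This proves (5).

Next put $Y_j=\mathcal D_{\Phi,\tau}(\mathcal G[a_j])$. Since $F^TU^{-1}=(UF)^H/\rho$, the target in (6) has slices $\rho^{-1}\sum_j\overline{a_{ji}}\,Y_j$. These are real, so taking real parts cannot increase the error. The estimator is unbiased, and its mean squared error is at most
$$\frac1{N\rho^2}\sum_j\frac{\|a_j\|^2\|Y_j\|_F^2}{\pi_j}\le\frac{2r}{N\rho}\sum_j\|Y_j\|_F^2=\frac{2r}N\,\|\mathcal D_{\Phi,\tau}(\mathcal A)\|_F^2.$$
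This proves (6). ∎
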